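# Sharp Stability Threshold and Limit of Neuronal Coordination in a Two-Dimensional Random Linear Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dispersion of covariances in a recurrent network is predicted to diverge as the radius $r$ of the bulk of connectivity eigenvalues approaches one. We determine how much of this divergence a spatially extended network can realize. The model is an $L\times L$ torus of columns, each containing $n$ linear neurons, with independent zero-mean Gaussian weights between adjacent columns. For $\log n\ll\log L\ll n$, we prove that stability is lost at $1-r^2=(8\chi+o(1))\log L/n$, where $\chi\approx0.171$ is the best constant in Ladyzhenskaya's inequality. If also $(\log n)^2\ll\log L$, the formula of Layer, Helias, and Dahmen for the variance of covariances is asymptotically exact in a single network, whenever $1-r^2$ exceeds the threshold by a fixed factor. Throughout this range the normalized variance is at most $(1+o(1))/(8\pi\chi\log L)$. When connections within columns are added, we determine the order of the threshold.

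## I. Introduction

Covariances between cortical neurons are small on average but vary widely from pair to pair. A prominent explanation attributes this dispersion to recurrent connections that bring the network close to linear instability [1]. Layer, Helias, and Dahmen [2] developed this idea for general connectivity. Their replica calculation expresses the variance of covariances through the matrix $S$ of synaptic variances, and the result diverges as $r=\sqrt{\rho(S)}$ approaches one, where $\rho$ denotes the spectral radius. For distance-dependent connectivity, the same formula predicts coordination over long distances [3]. Such linear theories have also been argued to describe strongly nonlinear networks [4,5].

Applying this picture to cortex raises two questions. How close to $r=1$ can an extended network come, and does the formula remain correct there? For an unstructured Gaussian network of $N$ neurons, the spectral radius exceeds $r$ by an amount of order $\sqrt{\log N/N}$ [6], and a similar bound holds when all variances are comparable [7]. For arbitrary $S$, Han [8] proved a bound that gives an excess $O(\sqrt{\log N/n})$ when each neuron has of order $n$ inputs. Local statistics of non-Hermitian block band matrices have been studied in the bulk of the spectrum [9]. In extended systems one expects the edge to be set by rare regions, as in the heuristic theory of Lifshitz tails [10,11]. To our knowledge, neither the order nor the constant of this effect was known for a two-dimensional network.

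The main difficulty is that a nonsymmetric matrix has no variational principle. An unstable patch need not remain unstable when it is coupled to its surroundings. We therefore carry out the disorder average exactly, which replaces the network by a symmetric random Schrödinger operator. Keeping the sign of a determinant in such an average is an idea of Parisi and Sourlas [12]. The resulting moment identity is close to Han's reduction of pairs of walks to single weighted walks [8]. The constant $\chi$ is known to govern the top eigenvalue of the continuum Schrödinger operator with white-noise potential, by a theorem of Chouk and van Zuijlen [13]. We prove the lattice estimates needed here directly.

To summarize, for the Gaussian sheet and the ranges of $L$ specified below, the margin $1-r^2$ required for stability is of order $\log L/n$. It grows with the size of the network. When only adjacent columns are connected, we obtain its exact constant and prove the covariance formula up to any fixed relative distance from the threshold.

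Section II introduces the model. Section III states and proves the results, with three estimates deferred to the Appendix. Section IV discusses their scope.

## II. Background: Covariances in a sheet of linear neurons

*Covariances.* Consider the dynamics $\dot X=-X+WX+\text{noise}$, driven by independent white noise of strengths $D_i>0$. It is stable if all eigenvalues $\lambda$ of $W$ satisfy $\operatorname{Re}\lambda<1$. Its time-lag integrated covariances are then
$$C=(1-W)^{-1}\operatorname{diag}(D)\,(1-W)^{-\mathsf T}.\tag{1}$$

*Network model.* Each site of the torus $(\mathbb Z/L\mathbb Z)^2$ carries a column of $n$ neurons, so $N=nL^2$. Fix $\mu\in(0,1/4]$. Let $p_{xy}=\mu$ for adjacent columns, $p_{xx}=1-4\mu$, and $p_{xy}=0$ otherwise. For neuron $i$ in column $x$ and neuron $j$ in column $y$, the weights are independent with
$$W_{ij}\sim\mathcal N(0,S_{ij}),\qquad S_{ij}=r^2p_{xy}/n,\qquad r>0.$$
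For $\mu=1/4$, each neuron is driven by the four adjacent columns only. We write $\epsilon=1-r^2$.

*Predicted statistics.* For $r<1$, Ref. [2] predicts autocovariances $a=(1-S)^{-1}D$ and a variance of cross-covariances $(1-S)^{-1}\operatorname{diag}(a^2)(1-S)^{-\mathsf T}$. We take uniform noise and choose units with $D_i=\epsilon$. Then $a_i=1$, and the predicted variance is
$$F=(1-S)^{-1}(1-S)^{-\mathsf T}.\tag{2}$$
For distinct neurons whose columns differ by $x$, it equals $F(x)=n^{-1}[(1-r^2p)^{-2}-1]_{0x}$. This increases with $r$. By Fourier transformation,
$$\max_xF(x)\sim F(0)\sim\frac1{4\pi\mu n\epsilon}\qquad(\epsilon\to0,\ L^2\epsilon\to\infty).\tag{3}$$

*Conventions.* Throughout,
$$n\to\infty,\qquad L\ge n,\qquad \log L=o(n).$$
"With high probability" means with probability tending to one. Implied constants may depend on fixed parameters such as $\mu$ and $\delta$. We denote by $\chi$ the smallest constant such that
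$$\|u\|_4^4\le\chi\,\|u\|_2^2\,\|\nabla u\|_2^2\qquad\text{for all }u\in H^1(\mathbb R^2).\tag{4}$$
Its value is $\chi\approx0.171$ [14].

## III. Stability and covariance statistics of the sheet

Set
$$\epsilon_c=8\chi\,\frac{\log L}{n}.$$

**Theorem 1.**

(a) Let $\mu=1/4$ and $\log L/\log n\to\infty$. Then, in probability,
$$\frac{\rho(W)/r-1}{\epsilon_c/2}\to1,\qquad \frac{\max\operatorname{Re}\lambda/r-1}{\epsilon_c/2}\to1 .$$
In particular, for fixed $\delta>0$, the network is stable with high probability if $\epsilon\ge(1+\delta)\epsilon_c$, and unstable with high probability if $\epsilon\le(1-\delta)\epsilon_c$.

(b) For every $\mu\in(0,1/4]$ there are $0<c_1<c_2$ with the following properties. If $\epsilon\ge c_2\log L/n$, then $\rho(W)<1$ with high probability. If $\epsilon\le c_1\log L/n$, then $W$ has a real eigenvalue above one with probability at least $1/2-o(1)$.

For the second result, choose any deterministic displacement $x$, which may depend on $n$. An overline denotes an empirical average in one network. For autocovariances it runs over all neurons, and for cross-covariances over all pairs $i\ne j$ whose columns differ by $x$.

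**Theorem 2.** Let $\log L/(\log n)^2\to\infty$. Suppose either that $\mu=1/4$ and $\epsilon\ge(1+\delta)\epsilon_c$ for a fixed $\delta>0$, or that $\mu\in(0,1/4]$ and $\epsilon\ge c_2\log L/n$. For every fixed $A>0$, with high probability,
$$\overline{(C_{ii}-1)^2}=o(1),\qquad \overline{C_{ij}}=O(n^{-A}),\qquad \overline{C_{ij}^2}=(1+o(1))F(x)+O(n^{-A}).$$

In the first case, Eq. (3) therefore gives
$$\overline{C_{ij}^2}\le\frac{1+o(1)}{8\pi\chi\log L}\approx\frac{0.233}{\log L}.\tag{5}$$
The constant is approached for $x=0$ and $\epsilon=(1+\delta)\epsilon_c$ as $\delta\to0$.

### A. Disorder average

In this subsection $S$ is any nonnegative matrix and $D$ any positive vector. Let $\xi\sim\mathcal N(0,\operatorname{diag}D)$ be independent of $W$. Then $X=(1-W)^{-1}\xi$ has conditional covariance (1). Let $g_1,\dots,g_N$ be independent standard Gaussians, and put
$$\Gamma=\operatorname{diag}(g_i^2),\qquad Y=(1-\Gamma S)^{-1}\Gamma D.$$

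**Lemma 1.** For every bounded measurable $f$,
$$\mathbb E\big[\operatorname{sgn}\det(1-W)\,f(X_1^2,\dots,X_N^2)\big]=\mathbb E\big[f(Y);\ \rho(\Gamma S)<1\big].$$

*Proof.* Let $\Phi$ be the standard normal distribution function. Given $W$, the density of $X$ at $u\in\mathbb R^N$, multiplied by $\operatorname{sgn}\det(1-W)$, is the Jacobian determinant of
$$u\mapsto\Big(\Phi\big((u-Wu)_i/\sqrt{D_i}\big)\Big)_i .$$
Row $i$ of the Jacobian depends only on row $i$ of $W$. The rows are independent and the determinant is multilinear. Its expectation is thus the Jacobian determinant of the averaged map, which is $u\mapsto(\Phi(g_i(u)))_i$ with
$$g_i(u)=u_i/\sigma_i,\qquad \sigma_i^2=D_i+\sum_jS_{ij}u_j^2.$$

These relations say $\sigma^2=D+S\Gamma\sigma^2$. Since $D>0$, a positive solution $\sigma^2$ exists exactly when $\rho(S\Gamma)<1$, and it equals $(1-S\Gamma)^{-1}D$. Hence $u\mapsto g(u)$ is a diffeomorphism from $\mathbb R^N$ onto $\{\rho(\Gamma S)<1\}$, with $u_i^2=Y_i$. Its Jacobian is positive at the origin and therefore everywhere. Changing variables proves the lemma. ∎

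*Probability of instability.* Taking $f=1$ gives
$$\mathbb P\big(\det(1-W)<0\big)=\tfrac12\,\mathbb P\big(\rho(\Gamma S)\ge1\big).\tag{6}$$
A negative determinant forces a real eigenvalue above one.

*Moments.* Define the formal power series $X(t)=\sum_kt^kW^k\xi$ and $Y(t)=\sum_kt^{2k}(\Gamma S)^k\Gamma D$. Then, coefficient by coefficient,
$$\mathbb E\prod_{l=1}^jX_{i_l}(t)^2=\mathbb E\prod_{l=1}^jY_{i_l}(t).\tag{7}$$
To see this, apply Lemma 1 to $tW$ with $f(y)=\prod_ly_{i_l}\,\mathbf 1\{\sum_i|y_i|\le t^{-2}\}$, and let $t\downarrow0$. Apart from events whose probabilities vanish faster than any power of $t$, the norms of $W$, $\xi$, and $g$ are at most $t^{-1/2}$. Then the determinant is positive, the restrictions are inactive, and both Neumann series converge geometrically. The remainder after order $k$ is at most $t^{k+1}$ times a polynomial in these norms. The two sides of Lemma 1 therefore have the two sides of Eq. (7) as asymptotic expansions.

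We will repeatedly use that every monomial in the entries of $W$ and $\xi$ has nonnegative expectation.

### B. Rare regions

*Reduction to the lattice.* Return to the sheet. Let $v_x$ be the average of $g_i^2$ over column $x$. For a set $B$ of columns, define
$$\Lambda_B=\rho\big((v_xp_{xy})_{x,y\in B}\big)=\max_{\operatorname{supp}\phi\subset B}\frac{\|\phi\|_2^2-\mu\|\nabla\phi\|_2^2}{\sum_x\phi_x^2/v_x},\tag{8}$$
where $\nabla$ takes differences along lattice edges. The restriction of $\Gamma S$ to the neurons in $B$ has spectral radius $r^2\Lambda_B$. Appendices A and B establish the tails of $\Lambda_B$.

**Lemma 2.** Consider any torus of side at least $n$.

(a) There is $\theta_\mu>0$, with $\theta_{1/4}=1/(4\chi)$, such that for every fixed $0<\theta<\theta_\mu$, uniformly in $B$ and $s\ge0$,
$$\mathbb P(\log\Lambda_B\ge s)\le|B|\,n^{O(1)}e^{-\theta ns}.$$

(b) Fix $\theta>\mu/\chi$. If $s\to0$ and $ns\to\infty$, there is a square $Q$ of side $O(s^{-1/2})$ such that $\mathbb P(\log\Lambda_Q\ge s)\ge e^{-\theta ns}$ for large $n$.

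*Powers of the connectivity.* Let $w_k$ be the Euclidean norm of row $i$ of $W^k$. For fixed $\theta<\theta_\mu$ and $j\in\{1,2,4\}$, we claim
$$\mathbb E\,w_k^{2j}\le n^{O(1)}r^{2jk}\qquad\text{whenever }jk\le\theta n.\tag{9}$$

Use Eq. (7) with $D=\mathbf 1$ and all indices equal to $i$. The quantity $\mathbb E(W^k\xi)_i^{2j}\ge\mathbb E\,w_k^{2j}$ is one of the nonnegative terms in the coefficient of $t^{2jk}$. On the right-hand side, this coefficient involves only the set $B$ of columns within distance $jk$ of $i$. The matrix $\operatorname{diag}(g)S\operatorname{diag}(g)$ is symmetric, and its restriction to $B$ has norm $r^2\Lambda_B$. Hence $[(\Gamma S)^l\Gamma\mathbf 1]_i\le\|g_B\|^2(r^2\Lambda_B)^l$ for $l\le jk$, and
$$\mathbb E\,w_k^{2j}\le(jk+1)^j\,r^{2jk}\,\mathbb E\big[\|g_B\|^{2j}\Lambda_B^{jk}\big].$$
Here $|B|=O(n^2)$. Integrating Lemma 2(a) gives $\mathbb E\Lambda_B^{q}\le n^{O(1)}$ for $0\le q\le\theta'n$, for any fixed $\theta'\in(\theta,\theta_\mu)$. Hölder's inequality now yields Eq. (9).

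### C. Onset of instability

*Order of the threshold.* Schur's inequality and Eq. (9) with $k=\lfloor\theta n\rfloor$ give
$$\mathbb E\sum_\lambda|\lambda|^{2k}\le\mathbb E\|W^k\|_F^2\le L^2n^{O(1)}r^{2k}.\tag{10}$$
Since $L\ge n$, this tends to zero if $\epsilon\ge c_2\log L/n$ and $c_2$ is large. We also require $c_2>2/\theta_\mu$.

Conversely, apply Lemma 2(b) with $s=2c_1\log L/n$. For small $c_1$, a square satisfies $\log\Lambda_Q\ge s$ with probability at least $L^{-1/2}$. The torus contains at least $L^2/n\ge L$ disjoint copies of $Q$, so one of them does so with high probability. If $\epsilon\le s/2$, then $r^2e^s\ge1$, and Eq. (6) proves Theorem 1(b).

*Sharp upper bound.* Now assume the hypotheses of Theorem 1(a). By scaling, take $r=1$. Put $R_u=e^{u\epsilon_c/2}$, so that $R_u^{2\theta_{1/4}n}=L^{2u}$. Powers of $n$ are $L^{o(1)}$, and $\theta$ may be taken arbitrarily close to $\theta_{1/4}$. On a torus of any side $\ell\ge n$, Eq. (10) therefore gives, for fixed $u>0$,
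$$\mathbb E\,\#\{\lambda:|\lambda|\ge R_u\}\le\ell^2L^{-2u+o(1)}.\tag{11}$$
For $\ell=L$ this shows that $\rho(W)\le R_{1+\delta}$ with high probability.

*Detecting an outlier by a trace.* Equation (6) cannot produce a probability above one half. We amplify it using traces, which are sums of local terms, and two classical inequalities.

- **Turán's second main theorem** [15]. Let $z_1,\dots,z_j\in\mathbb C$ with $1\le j\le m\le k_0$. Some integer $k\in(k_0,k_0+m]$ satisfies $|\sum_lz_l^k|\ge(16ek_0)^{-m}\max_l|z_l|^k$.
- **The Kolmogorov–Rogozin inequality** [16]. Let $Z_a$ be independent real variables with independent copies $Z_a'$. Their sum lies in a given interval of length $T$ with probability at most $c\,[\sum_a\mathbb P(|Z_a-Z_a'|>T)]^{-1/2}$, where $c$ is absolute.

Fix $0<\delta<1/20$ and set
$$u=1-6\delta,\qquad m=\lceil L^{3\delta}\rceil,\qquad k_0=\lceil L^{4\delta}\rceil,\qquad b=\frac{1+R_{u-\delta}}2,\qquad f_k(W)=\operatorname{tr}\Big(\frac{1+W}2\Big)^k.$$
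We first work on an auxiliary torus of side $\ell=\lfloor\sqrt L\rfloor$. Apply Lemma 2(b) with $s=u\epsilon_c$ to at least $\ell^2/n$ disjoint squares, and Eq. (6) to $W/R_u$. This yields a real eigenvalue above $R_u$ with probability at least $\ell^2L^{-2u-o(1)}$. By Eq. (11), the probability that more than $m$ eigenvalues have modulus at least $R_{u-\delta}$ is at most $\ell^2L^{-2u-\delta+o(1)}$, which is negligible in comparison.

Suppose that the first event occurs and the second does not. Apply Turán's theorem to the numbers $(1+\lambda)/2$ with $|\lambda|\ge R_{u-\delta}$. For some $k\in(k_0,k_0+m]$,
$$|f_k|\ge(16ek_0)^{-m}\Big(\frac{1+R_u}2\Big)^k-n\ell^2b^k\ge L^{10}b^k.$$
The last step holds because $k_0\epsilon_c\ge L^{4\delta-o(1)}$ dominates both $m\log k_0$ and $\log L$. There is consequently a deterministic $k\in(k_0,k_0+m]$ with
$$\mathbb P\big(|f_k|\ge L^{10}b^k\big)\ge\ell^2L^{-2u-3\delta-o(1)}.$$

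*Influence of one neuron.* Let $W'$ be an independent copy on the auxiliary torus. Since $u-\delta>1/2$, Eq. (11) gives $|f_k(W')|\le n\ell^2b^k\le L^2b^k$ with high probability. Pass from $W$ to $W'$ one row at a time. By symmetry, each of the $n\ell^2$ increments of $f_k$ has the law of $\Xi$, the change caused by resampling one fixed row. A union bound gives
$$\mathbb P(|\Xi|>T)\ge L^{-2u-3\delta-o(1)},\qquad T=L^7b^k.\tag{12}$$
The trace $f_k$ is a sum over closed paths of at most $k$ steps. Thus $\Xi$ depends only on rows within distance $k\ll\ell$ of the resampled one, and Eq. (12) also holds on the torus of side $L$.

*Sharp lower bound.* On that torus, select of order $L^{2-8\delta}$ neurons at mutual distances greater than $3k$, and condition on all other rows. No path meets two selected neurons. Hence $f_k$ is a constant plus a sum of conditionally independent terms $Z_a$, one for each selected neuron.

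Let $q_a$ be the conditional probability that $|Z_a-Z_a'|>T$. The $q_a$ lie in $[0,1]$ and are independent, because they depend on disjoint sets of rows. By Eq. (12),
$$\mathbb E\sum_aq_a\ge L^{2-2u-11\delta-o(1)}=L^{\delta-o(1)}.$$
By Chebyshev's inequality, $\sum_aq_a\to\infty$ in probability. The Kolmogorov–Rogozin inequality then gives $|f_k|>T/2\ge Nb^k$ with high probability.

Some eigenvalue must therefore satisfy $|1+\lambda|\ge1+R_{1-7\delta}$. With high probability it also satisfies $|\lambda|\le R_{1+\delta}$, so
$$\operatorname{Re}\lambda=\frac{|1+\lambda|^2-1-|\lambda|^2}2\ge1+(1-15\delta-o(1))\frac{\epsilon_c}2.$$
Since $\delta$ is arbitrary, Theorem 1(a) follows. ∎

### D. Variance of cross-covariances

*Short paths.* For even $m$, let $\hat G=\sum_{k<m}W^k$ and $\hat C=\epsilon\,\hat G\hat G^{\mathsf T}$. Put $\gamma=\max_{i,j}\sum_{k\ge1}(S^k)_{ij}$. Appendix C derives the following estimate from Eq. (7).

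**Lemma 3.** If $m\gamma\le1/20$ and $i\ne j$, then $\mathbb E\hat C_{ij}=0$ and
$$\mathbb E\hat C_{ij}^2=(1+O(m\gamma))F_{ij}+O(\epsilon^{-1}e^{-\epsilon m/2}),\qquad \mathbb E(\hat C_{ii}-1)^2=O(m\gamma+e^{-\epsilon m/2}).$$

Assume the hypotheses of Theorem 2, and choose $m=2\lceil A'\log n/\epsilon\rceil$ with a large constant $A'$. The standard bound $(p^k)_{xy}=O(k^{-1}+L^{-2})$ gives $\gamma=O(\log n/n)$. Therefore $m=o(n)$ and $m\gamma=O((\log n)^2/\log L)\to0$.

*Self-averaging.* Equation (9) with $j=4$ gives $\mathbb E\hat C_{ij}^4\le n^{O(1)}$. Each $\hat C_{ij}$ depends only on rows within distance $m$ of $i$ or $j$. The empirical averages of $\hat C_{ij}$, $\hat C_{ij}^2$, and $(\hat C_{ii}-1)^2$ thus have variance at most $n^{O(1)}/L^2$, which is smaller than every inverse power of $n$. With Lemma 3, this proves the assertions of Theorem 2 for $\hat C$.

*Long paths.* Under either hypothesis on $\epsilon$, there are $\theta<\theta_\mu$ and $\eta>0$ such that $k_*=\lfloor\theta n\rfloor$ satisfies $r^{2k_*}\le L^{-2-2\eta}$. By Eq. (9), the event
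$$\mathcal G=\big\{\|W^k\|_F^2\le L^{2+\eta}r^{2k}\text{ for all }k\le k_*\big\}$$
has probability at least $1-L^{-\eta+o(1)}$. On $\mathcal G$ we have $\|W^{k_*}\|\le L^{-\eta/2}$, so the Neumann series for $(1-W)^{-1}$ converges. Its terms fall into three ranges.

1. For $k\le k_*/2$, Eq. (9) gives $\mathbb E\,w_k^4\le n^{O(1)}r^{4k}$.
2. For $k_*/2<k\le k_*$, we have $\mathbb E[w_k^4;\mathcal G]\le L^{2+\eta}r^{2k}\,\mathbb E\,w_k^2\le n^{O(1)}L^{-\eta}$.
3. For $k>k_*$, we have $w_k\le L^{-\eta/2}w_{k-k_*}$ on $\mathcal G$.

Since $r^m\le n^{-A'}$, Minkowski's inequality yields
$$\Big\|\sum_{k<m}w_k\Big\|_{L^4}\le n^{O(1)},\qquad\Big\|\mathbf 1_{\mathcal G}\sum_{k\ge m}w_k\Big\|_{L^4}\le n^{O(1)-A'}.$$
For large $n$, the exponents $O(1)$ do not depend on $A'$. It follows that $\mathbb E[(C_{ij}-\hat C_{ij})^2;\mathcal G]\le n^{O(1)-2A'}$ for all $i,j$. For large $A'$, Markov's inequality shows that the empirical mean squares of $C_{ij}-\hat C_{ij}$ and $C_{ii}-\hat C_{ii}$ are at most $n^{-2A}$ with high probability. This transfers the assertions from $\hat C$ to $C$ and proves Theorem 2. ∎

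## IV. Discussion

For the sheet with connections between adjacent columns, the theory of Ref. [2] gives the correct covariance statistics at every fixed relative distance from the instability. The instability, however, arrives before $r=1$. In the reduced description it is triggered by the most unfavorable patch of diameter of order $\epsilon^{-1/2}$, and a larger sheet contains more patches. Network-averaged covariances are insensitive to these rare patches and give no warning of the transition. Their largest dispersion in this regime, Eq. (5), does not depend on the number of inputs per neuron.

As a statement about random matrices, Theorem 1(a) identifies the leading correction to the spectral radius of a two-dimensional non-Hermitian block band matrix. It is $4\chi\log L/n$, of the order of the square of the general bound in Ref. [8].

The results concern linear dynamics and zero-mean Gaussian weights. They do not cover Dale's law or spiking neurons. The exact constant requires $L$ to grow faster than every power of $n$, whereas Theorem 1(b) includes polynomial sizes. The constant is also proved only for $\mu=1/4$. Complex eigenvalues are controlled through moments, which are sensitive to very rare events on the scale of single columns. Appendix A shows that such events do not dominate when $\mu=1/4$. For $\mu<1/4$ the exact constant remains open, as does the behavior within a relative distance $o(1)$ of the threshold.

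## Appendix

Throughout, $h(v)=v-1-\log v$ and $V_x=v_x-1$. Chernoff's bound gives $\mathbb P(v_x\ge y)\le e^{-nh(y)/2}$ for $y\ge1$, and likewise for the lower tail. In particular, $\mathbb P(nh(v_x)/2\ge t)\le2e^{-t}$.

### A. A sharp lattice inequality

For $\mu=1/4$, every finite $Q\subset\mathbb Z^2$, and all positive $v$, we show that
$$\log\Lambda_Q\le2\chi\sum_{x\in Q}h(v_x).\tag{13}$$

*Eigenvalue equation.* Replace $v$ by $\max(v,1)$ on $Q$ and by $1$ elsewhere. This does not increase the right-hand side. Let $\Lambda\ge\Lambda_Q$ be the top of the spectrum of $\sqrt v\,p\sqrt v$ on $\ell^2(\mathbb Z^2)$. We may assume $\Lambda>1$. The operator is a finite-rank perturbation of $p$, so $vp\psi=\Lambda\psi$ for some nonzero $\psi\in\ell^2$. Then $f=(\Lambda-p)\psi=Vp\psi$ is nonzero, is supported in $\{V>0\}$, and satisfies
$$\sum_x f_x^2/V_x=\langle f,p(\Lambda-p)^{-1}f\rangle.$$

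In Fourier variables put $z_l=(1-\cos q_l)/3$ and $z=z_1+z_2$. The symbol of $p$ is $\hat p=1-3z/2$. Define
$$a=\frac{12(\Lambda-1)}{\Lambda+2},\qquad b=\frac1{2\Lambda+1},\qquad \alpha=\frac{36\Lambda}{(2\Lambda+1)(\Lambda+2)},\qquad d=a+\Big(6-\frac a2\Big)z.$$
Then $d=12(\Lambda-\hat p)/(\Lambda+2)>0$ and $\hat p/(\Lambda-\hat p)+b=\alpha(1-z)/d$. Set $U=V/(1+bV)$. Since $1-z\le(1-z_1)(1-z_2)$,
$$\sum_x\frac{f_x^2}{U_x}\le\alpha J,\qquad J=\int_{[-\pi,\pi]^2}\frac{(1-z_1)(1-z_2)}d\,|\hat f|^2\,\frac{\mathrm dq}{(2\pi)^2}.\tag{14}$$

*Spline interpolation.* Let $\beta$ be the centered quadratic B-spline, the threefold convolution of $\mathbf 1_{[-1/2,1/2]}$. Define
$$u(y)=\sum_xc_x\,\beta(y_1-x_1)\beta(y_2-x_2),\qquad \hat c=\hat f/d.$$
At the integers, the cubic and quintic B-splines take the values $(1,4,1)/6$ and $(1,26,66,26,1)/120$. In coordinate $l$, the symbols of the cell average, the squared norm, and the squared norm of the derivative are therefore, respectively,
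$$1-z_l,\qquad 1-\tfrac32z_l+\tfrac3{10}z_l^2\le(1-z_l)(1-z_l/2),\qquad 6z_l(1-z_l).$$
So $\sum_xf_x\bar u_x=J$, where $\bar u_x$ is the average of $u$ over the unit cell centered at $x$. The form $a\|u\|_2^2+\|\nabla u\|_2^2$ has symbol at most
$$(1-z_1)(1-z_2)\big[d-(6-a/4)z_1z_2\big].$$
As $a<12$, its value is at most $J$. Equation (4) gives $\|u\|_4^4\le\chi J^2/(4a)$. The inequalities of Hölder and Jensen give $J\le\|f\|_{4/3}\|u\|_4$. Combining these and applying Hölder's inequality again,
$$J\le\sqrt{\frac\chi{4a}}\,\|f\|_{4/3}^2\le\sqrt{\frac\chi{4a}}\,\|U\|_2\sum_x\frac{f_x^2}{U_x}.$$
Together with Eq. (14), this yields $\chi\|U\|_2^2\ge4a/\alpha^2$.

*Comparison with $h$.* For $V\ge0$, the Cauchy–Schwarz inequality applied to $h(1+V)=\int_0^Vt(1+t)^{-1}\mathrm dt$ gives $2h(1+V)\ge V^2/(1+2V/3)$. The inequality of arithmetic and geometric means gives $3b(2-3b)(1+2V/3)\le(1+bV)^2$. Hence $2h(v_x)\ge3b(2-3b)U_x^2$, and
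$$2\chi\sum_xh(v_x)\ge\frac{(\Lambda-1)(\Lambda+2)(4\Lambda-1)}{9\Lambda^2}\ge\frac{\Lambda-1}{\sqrt\Lambda}\ge\log\Lambda.$$
With $t=\sqrt\Lambda\ge1$, the middle inequality is equivalent to $(t-1)(4t^3-5t^2+2t+2)\ge0$. This holds because $4t^2-5t+2>0$. ∎

### B. Proof of Lemma 2

Fix a small $\delta>0$.

*Localization.* Let $w$ be the normalized product of two sine half-waves on a square of side $\ell$. For equal or adjacent $x,y$,
$$\sum_zw(x-z)w(y-z)\ge\cos\frac\pi{\ell+1}.$$
Multiply the nonnegative top eigenvector of $\sqrt v\,p\sqrt v$ on $B$ by the translates of $w$, and sum the quadratic forms. It follows that one of the at most $|B|\ell^2$ squares $Q$ meeting $B$ has $\Lambda_Q\ge\Lambda_B\cos(\pi/(\ell+1))$.

At the cost of replacing $s$ by $(1-\delta)s$, it thus suffices to bound $\mathbb P(\log\Lambda_Q\ge s)$ for $\ell=O(1+s^{-1/2})$. We may assume $s\ge c_0\log n/n$ for any fixed $c_0$, since the factor $n^{O(1)}$ covers smaller $s$. We split the remaining range at a small constant $s_0=s_0(\mu,\delta)$.

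*Upper tail for $s\le s_0$.* Let $\mathcal E(\phi)=s\|\phi\|_2^2+\mu\|\nabla\phi\|_2^2$, and define
$$\Psi(v)=\max\Big\{\sum_xV_x\phi_x^2:\ \operatorname{supp}\phi\subset Q,\ \mathcal E(\phi)=1\Big\}.$$
By Eq. (8) and $1/v\ge1-V$, the event $\log\Lambda_Q\ge s$ implies $\Psi\ge1/(1+s)\ge1-\delta$.

We first bound the Lipschitz constant of $\Psi$. The bilinear interpolant $u$ of $\phi$ satisfies $\|u\|_2\le\|\phi\|_2$, $\|\nabla u\|_2\le\|\nabla\phi\|_2$, and $\|\phi\|_4\le\|u\|_4+O(\|\nabla\phi\|_2)$. For $\mathcal E(\phi)=1$ and small $s_0$, Eq. (4) gives
$$\|\phi\|_4^4\le(1+\delta)\frac\chi{4\mu s}.\tag{15}$$
The right-hand side therefore bounds the squared Euclidean Lipschitz constant of $\Psi$.

Next we bound its mean. Let $H$ be the inverse of the matrix of $\mathcal E$ on $Q$, so that $\Psi$ is the top eigenvalue of $H^{1/2}VH^{1/2}$. The entries of $H$ are nonnegative and bounded by those of the corresponding inverse on $\mathbb Z^2$. Fourier transformation gives $H_{xy}=O(\log n)$ and $\sum_yH_{xy}^2=O(1/s)$. The $V_x$ are independent and centered, with $\mathbb EV_x^4=O(n^{-2})$. Hence
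$$\mathbb E\Psi^4\le\mathbb E\operatorname{tr}(HV)^4=O\Big(n^{-2}\sum_{x,y}\big(H_{xx}H_{yy}H_{xy}^2+H_{xy}^4\big)\Big)=O\Big(\frac{(\log n)^2}{n^2s^2}\Big).$$
For large $c_0$ this gives $\mathbb E\Psi\le\delta$.

Now condition on $v_x\le1+\delta$ throughout $Q$. This event fails with probability at most $\ell^2e^{-nh(1+\delta)/2}\le\ell^2e^{-\mu ns/\chi}$ if $s_0$ is small. Conditioning does not increase the mean of the nondecreasing function $\Psi$. The conditional density has convex support, and the Hessian of its negative logarithm is at least $\varkappa=(n/2-1)/(1+\delta)^2$. Under such a law, a function with Lipschitz constant $K$ exceeds its mean by $t$ with probability at most $e^{-\varkappa t^2/(2K^2)}$ [17]. Using Eq. (15), we obtain
$$\mathbb P(\log\Lambda_Q\ge s)\le(1+\ell^2)\exp\big[-(1-O(\delta))\,\mu ns/\chi\big].$$

*Upper tail for $s>s_0$.* Here $\ell$ is bounded. For any $\mu$ we have $\Lambda_Q\le\max_Qv_x$, and $h(e^s)\ge s^2/2$. Thus $\mathbb P(\log\Lambda_Q\ge s)\le\ell^2e^{-s_0ns/4}$. Fixing $\delta$ proves part (a) with some $\theta_\mu>0$.

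For $\mu=1/4$, use Eq. (13) and $\mathbb E\,e^{(1-\delta)nh(v_x)/2}\le2/\delta$ instead. They give
$$\mathbb P(\log\Lambda_Q\ge s)\le(2/\delta)^{\ell^2}e^{-(1-\delta)ns/(4\chi)}.$$
Since $\delta$ is arbitrary, part (a) holds with $\theta_{1/4}=1/(4\chi)$.

*Lower tail.* Rescale a smooth, compactly supported near-optimizer of Eq. (4) and sample it on the lattice. This gives a function $\psi$, supported in a square $Q$ of side $O(s^{-1/2})$, with
$$\|\psi\|_2=1,\qquad \mu\|\nabla\psi\|_2^2=(1+o(1))s,\qquad \|\psi\|_4^4\ge(1-\delta)\chi s/\mu,\qquad \max\psi^2=O(s).$$
Let $\mathbb Q$ be the law obtained by multiplying each $v_x$ by $1+\tau\psi_x^2$, where $\tau=2(1+\delta)s/\|\psi\|_4^4=O(1)$. Under $\mathbb Q$, the sum $\sum_x\psi_x^2/v_x$ has mean $1-2(1+\delta)s+o(s)$ and variance $O(s/n)=o(s^2)$. By Eq. (8), the event $E=\{\log\Lambda_Q\ge s\}$ has $\mathbb Q(E)\to1$. The relative entropy is
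$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac n2\sum_xh(1+\tau\psi_x^2)\le\frac n4\tau^2\|\psi\|_4^4\le\frac{(1+\delta)^2}{1-\delta}\,\frac{\mu ns}\chi.$$
The inequality $\log\mathbb P(E)\ge-(\mathrm{KL}+\log2)/\mathbb Q(E)$ proves part (b). ∎

### C. Proof of Lemma 3

*Random-walk representation.* Consider the walk that steps from neuron $k$ to neuron $l$ with probability $S_{kl}$ and stops with probability $\epsilon$. For a path $\alpha$, let $S_\alpha$ be the product of its transition probabilities. For a list $\omega$ with $|\omega|$ entries, in which neuron $k$ occurs $\ell_k$ times, set
$$\Omega(\omega)=\mathbb E\prod_kg_k^{2\ell_k}=\prod_k(2\ell_k-1)!!\,.$$
Appending $k$ multiplies $\Omega$ by $1+2\ell_k$. Put $M=2m$ and $\kappa=(1-5M\gamma)^{-1}=1+O(m\gamma)$.

*Free walks.* Given a list, continue a walk from one of its entries. Append its new positions until it stops or the list has $M$ entries. We claim that this multiplies $\Omega$ by a factor with expectation at most $\kappa$.

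The factor is $\prod_t(1+b_t)$, where $b_t$ is twice the number of earlier entries equal to the $t$-th new position. Once an entry is recorded, the expected number of later visits to it is at most $\gamma$, wherever the walk is. Thus $\sum_{t>t_0}b_t$ has expectation at most $2M\gamma$, conditional on the past up to any time $t_0$. Expand the product and condition successively from the last factor, as in Khas'minskii's lemma. The expectation is at most $\sum_{q\ge0}(2M\gamma)^q\le\kappa$.

*Walks with fixed endpoints.* Let $Z_{ik}$ be the sum of $S_\alpha\Omega(\alpha)$ over paths from $i$ to $k$ with $|\alpha|\le M$. Let $T_{ik}$ be the same sum without $\Omega$. We claim that $Z_{ik}\le\kappa T_{ik}$.

Self-avoiding paths contribute at most $T_{ik}$. From any other path, erase the first cycle to be completed. This leaves a path $\alpha'$ with occupation numbers $\ell'$. The original path is recovered by inserting a simple cycle at the first visit of $\alpha'$ to some neuron $u$. The insertion multiplies $\Omega$ by $\prod_l(1+2\ell'_l)$, taken over the neurons of the cycle.

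Expand the factors with $l\ne u$. A choice of $q$ such neurons divides the cycle into $q+1$ segments, each of total weight at most $\gamma$. The sum over cycles through $u$ is therefore at most $(1+2\ell'_u)\gamma/(1-2M\gamma)$. Summing over the neurons $u$ of $\alpha'$ gives
$$Z_{ik}\le T_{ik}+\frac{3M\gamma}{1-2M\gamma}Z_{ik},$$
which proves the claim.

*Upper bound.* Let $C(t)$ be the formal series obtained from Eq. (1) by replacing $W$ with $tW$. Averaging over $\xi$ in Eq. (7) gives
$$2\,\mathbb EC_{ij}(t)^2=\operatorname{Cov}\big(Y_i(t),Y_j(t)\big)-\operatorname{Cov}\big(C_{ii}(t),C_{jj}(t)\big).$$
The last covariance has nonnegative coefficients, because any two monomials in independent centered Gaussians have nonnegative covariance. Every term of $\hat C_{ij}^2$ occurs in $C_{ij}(t)^2$ with degree at most $4(m-1)$. For independent walks $\omega$ from $i$ and $\omega'$ from $j$, it follows that
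$$2\,\mathbb E\hat C_{ij}^2\le\mathbb E\big[\Omega(\omega\omega')-\Omega(\omega)\Omega(\omega');\ |\omega|+|\omega'|\le M\big],$$
where $\omega\omega'$ is the combined list.

The integrand vanishes unless the walks meet, and it is at most $\Omega(\omega\omega')-1$. Cut $\omega$ where it first hits the range of $\omega'$, say at $k$, and cut $\omega'$ at its first visit to $k$. The initial pieces $\alpha,\alpha'$ share only $k$, which each visits once. Hence $\Omega(\alpha\alpha')=3\Omega(\alpha)\Omega(\alpha')$. Apply the estimate for free walks to the two continuations. All terms are nonnegative, so we may then drop the constraints between the pieces:
$$2\,\mathbb E\hat C_{ij}^2\le\sum_k\big(3\kappa^2Z_{ik}Z_{jk}-T_{ik}T_{jk}\big)\le(3\kappa^4-1)F_{ij}.$$

*Lower bound.* Choose paths $\alpha$ from $i$ to $k$ and $\alpha'$ from $j$ to $k$, and paths $\beta,\beta'$ starting at $k$, each with fewer than $m/2$ steps. The four joined paths $\alpha\beta$, $\alpha'\beta$, $\alpha\beta'$, $\alpha'\beta'$ form a term of $\hat C_{ij}^2$. The Wick pairing that matches the two copies of each piece contributes $\epsilon^2S_\alpha S_{\alpha'}S_\beta S_{\beta'}$. Different choices give different terms or different pairings, and all other contributions are nonnegative. With $T'=\sum_{l<m/2}S^l$,
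$$\mathbb E\hat C_{ij}^2\ge\big(1-(1-\epsilon)^{m/2}\big)^2\sum_kT'_{ik}T'_{jk}=F_{ij}-O(\epsilon^{-1}e^{-\epsilon m/2}).$$
The last step uses that $(1-S)^{-1}$ has row sums $1/\epsilon$ and entries at most $1+\gamma$.

*Means and autocovariances.* Reversing the signs of row $i$ and column $i$ preserves the law of $W$ and reverses $\hat C_{ij}$. So $\mathbb E\hat C_{ij}=0$. Equation (7) and the estimate for two free walks from $i$ give $3\,\mathbb E\hat C_{ii}^2\le3\kappa^2$. Pairing each path with itself gives $\mathbb E\hat C_{ii}\ge1-(1-\epsilon)^m$. Together these bound $\mathbb E(\hat C_{ii}-1)^2$ as claimed. ∎
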